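\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\texttt{edge\_pushing}}
\newcommand{\pluseq}{\mathrel{{+}{=}}}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title{A scalar invariant for the reverse computation of Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gower and Mello obtained a closed formula for the Hessian of a composition of maps, and deduced from it the reverse algorithm \ep. We prove both results by differentiating along a line. The formula is a telescoping sum. The algorithm is correct because its sweep leaves one number unchanged, and this is checked by a single substitution, with one term for each assignment in the code. The proof applies directly to the componentwise algorithm with symmetric storage. It uses no block algorithm, no auxiliary functions of the live variables and no truncated series. The graph model and a bound on the running time are recovered as well.
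\end{abstract}

\section{Introduction}

Newton-type methods for nonlinear optimization need second derivatives at every iteration, and Automatic Differentiation (AD) can supply them from the program that evaluates the function. Reverse AD has long been used to obtain the Hessian one row at a time~\cite{Christianson}. The algorithm \ep\ of Gower and Mello~\cite{GM} obtains the whole matrix in one backward sweep, storing each symmetric pair of entries once and propagating only the nonzero ones.

The main result of~\cite{GM} has two parts: a closed formula for the Hessian (Proposition~4.2 and Corollary~4.3 there), and the conclusion that \ep\ (Algorithm~4 there) computes it. The formula is proved by induction from a Hessian rule for two maps. It is then nested into a block algorithm, a second induction locates the zero blocks, and the block operations are translated into updates of single entries.

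Shorter derivations followed. Gower and Gower~\cite{GG} prove the block algorithm directly, by showing that it holds the gradient and Hessian of a tail of the composition. They retain the expansion in coordinates, the induction on zero blocks and the passage to symmetric updates. Wang, Gebremedhin and Pothen~\cite{WGP} give the simplest derivation known to us. They regard the output as a function of the variables that are live at each step, identify the stored numbers with the first and second derivatives of that function, and obtain the updates from the chain rule. All three proofs determine what every stored entry means. This yields an expression that collects several old entries into a new one, and it must then be rearranged, because the algorithm distributes each old entry among several new ones.

We do not determine the intermediate entries at all. We move the input along a line and follow the single number
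\[
\sum_j \bar v_j\,\ddot v_j+\sum_{j,k}w_{\{jk\}}\,\dot v_j\dot v_k ,
\]
where $\bar v$ and $w$ are the arrays of the algorithm, dots are derivatives along the line, and the sums run over the nodes not yet swept. When a node is swept, substituting for its two derivatives produces the four assignments of \ep\ in the form in which they are executed. So the number never changes, and comparing its first and last values proves correctness. The argument does not use the closed formula, or even the correctness of the reverse gradient.

The ingredients are classical. The first-order version of the invariant is the familiar pairing of adjoints with tangents~\cite{GW}, and the second-order version is the pairing of covelocities with velocities, whose duality Betancourt~\cite{Betancourt} uses to construct higher-order AD methods. Backward substitution of truncated Taylor series, described by Rey~\cite{Rey} and traced by him to Arbogast, is close in spirit; our substitution is exact and creates no terms to be discarded. For the closed formula taken alone there is already a derivation about as short as ours, namely differentiating the product of the Jacobians, as in Naumann and Burela~\cite{NB}. The simplification we claim over the later literature lies in the longer part of the result, the proof of the algorithm.

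Section~\ref{sec:prelim} fixes notation and records the calculus we need. Sections~\ref{sec:graph}, \ref{sec:formula} and~\ref{sec:ep} treat the graph model, the formula and the algorithm, and each of the three proofs depends only on Section~\ref{sec:prelim}. The two parts of the main result are Propositions~\ref{prop:formula} and~\ref{prop:ep}. Section~\ref{sec:conclusions} contains closing remarks.

\section{Preliminaries: derivatives along a line}\label{sec:prelim}

We keep the numbering of~\cite{GM,GW}. A function $f\colon\R^n\to\R$ is evaluated by the program
\[
v_j=x_j\quad(j=1-n,\ldots,0),\qquad
v_i=\phi_i(v_j)_{j\prec i}\quad(i=1,\ldots,\ell),\qquad f(x)=v_\ell .
\]
Here $j\prec i$ means that $v_j$ is an argument of $\phi_i$, which requires $j<i$. These pairs $(j,i)$ are the arcs of the \emph{computational graph}. Each $\phi_i$ is a $C^2$ function of any number of distinct arguments, so that $v_j\cdot v_j$, for instance, counts as unary. We fix $x$ and write
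\[
c^i_j=\frac{\partial\phi_i}{\partial v_j},\qquad
h^i_{jk}=h^i_{kj}=\frac{\partial^2\phi_i}{\partial v_j\,\partial v_k}
\]
for the local derivatives at the values computed from $x$.

A dot will denote differentiation with respect to $t$ at $t=0$. If $z(t)$ is a $C^2$ curve, $\psi$ is a real $C^2$ function and $s(t)=\psi(z(t))$, then $ds/dt=\psi'(z(t))\,dz/dt$. Differentiating this product gives
\begin{equation}\label{eq:curve}
\dot s=\psi'\dot z,\qquad \ddot s=\dot z^T\psi''\dot z+\psi'\ddot z ,
\end{equation}
with $\psi'$ and $\psi''$ evaluated at $z(0)$.

Now choose any $u\in\R^n$ and run the program on $x+tu$. For $i\ge1$, equation~\eqref{eq:curve} reads
\begin{equation}\label{eq:node}
\dot v_i=\sum_{j\prec i}c^i_j\,\dot v_j,\qquad
\ddot v_i=\sum_{j,k\prec i}h^i_{jk}\,\dot v_j\dot v_k+\sum_{j\prec i}c^i_j\,\ddot v_j .
\end{equation}
Double sums always run over ordered pairs. At the two ends of the program we have
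\begin{equation}\label{eq:ends}
\dot v_j=u_j,\quad \ddot v_j=0\quad(j\le0),\qquad\qquad \ddot v_\ell=u^Tf''(x)\,u .
\end{equation}
Nothing is lost by looking only at lines, since two symmetric matrices with the same quadratic form are equal.

\section{Hessian graph model}\label{sec:graph}

Give arc $(j,i)$ the weight $c^i_j$, and a directed path the product of the weights of its arcs. Let $\pi(j,i)$ be the total weight of the paths from $j$ to $i$, with $\pi(i,i)=1$. Grouping paths by their last arc shows, as in Bauer's formula~\cite{Bauer}, that the triangular system $\xi_i=\beta_i+\sum_{j\prec i}c^i_j\xi_j$ has the solution $\xi_i=\sum_j\pi(j,i)\beta_j$. Both recurrences in~\eqref{eq:node} are of this kind. With the initial values~\eqref{eq:ends}, they give
\[
\dot v_r=\sum_{a\le0}\pi(a,r)\,u_a,\qquad
u^Tf''u=\sum_{i=1}^{\ell}\pi(i,\ell)\sum_{r,s\prec i}h^i_{rs}\,\dot v_r\dot v_s .
\]
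Insert the first equation in the second and compare the symmetric coefficients of $u_au_b$:
\[
\frac{\partial^2f}{\partial x_a\,\partial x_b}
=\sum_{r,s}\pi(a,r)\Bigl(\,\sum_{i\,\mid\, r,s\prec i}\pi(i,\ell)\,h^i_{rs}\Bigr)\pi(b,s).
\]
This is the graph model~\cite[equation~(14)]{GM}. The middle factor is the weight of the \emph{nonlinear arc} $\{r,s\}$. There is no need to build the graph of the gradient and fold it.

\section{Hessian formula}\label{sec:formula}

For a map $\Psi$ and a constant vector $y$, let $y^T\Psi''$ denote the Hessian of the real function $y^T\Psi$. In a composition, the derivatives of each map are evaluated at the point that the preceding maps produce from $x$. Empty products are identity matrices.

\begin{proposition}\label{prop:formula}
Let $\Psi_i\in C^2(\R^{m_{i-1}},\R^{m_i})$ for $i=1,\ldots,k$, let $y\in\R^{m_k}$, and put $g=y^T(\Psi_k\circ\cdots\circ\Psi_1)$. Then
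\begin{equation}\label{eq:formula}
g''=\sum_{i=1}^kJ_{i-1}^T\,(\bar y_i^T\Psi_i'')\,J_{i-1},
\qquad\mbox{where}\quad J_i=\Psi_i'\cdots\Psi_1',\quad \bar y_i^T=y^T\Psi_k'\cdots\Psi_{i+1}' .
\end{equation}
\end{proposition}

\begin{proof}
Let $z_0=x+tu$ and $z_i=\Psi_i(z_{i-1})$, so that $\dot z_i=J_iu$. The vectors $\bar y_i$ are evaluated at $x$ and do not depend on $t$. Apply~\eqref{eq:curve} to the curve $z_{i-1}$ and the function $\psi=\bar y_i^T\Psi_i$, for which $\psi'=\bar y_{i-1}^T$:
\[
\bar y_i^T\ddot z_i-\bar y_{i-1}^T\ddot z_{i-1}=u^TJ_{i-1}^T\,(\bar y_i^T\Psi_i'')\,J_{i-1}u .
\]
Sum over $i$. As $\ddot z_0=0$, the left side telescopes to $y^T\ddot z_k=u^Tg''u$. Both sides of~\eqref{eq:formula} are symmetric, so they are equal.
\end{proof}

The state transformation $\Phi_i\colon\R^{n+\ell}\to\R^{n+\ell}$ of~\cite{GW} overwrites coordinate $i$ with the value of $\phi_i$ and keeps the others. With $P=[\,I_n\ \ 0\,]$ and $e_\ell$ the last unit vector, we have $f(x)=e_\ell^T(\Phi_\ell\circ\cdots\circ\Phi_1)(P^Tx)$.

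\begin{corollary}\label{cor:formula}
With $(\bar{\mathrm v}^i)^T=e_\ell^T\Phi_\ell'\cdots\Phi_{i+1}'$,
\[
f''=P\sum_{i=1}^{\ell}(\Phi_{i-1}'\cdots\Phi_1')^T\bigl((\bar{\mathrm v}^i)^T\Phi_i''\bigr)(\Phi_{i-1}'\cdots\Phi_1')\,P^T .
\]
\end{corollary}

\begin{proof}
Take $\Psi_i=\Phi_i$ and $y=e_\ell$. Then $f(x)=g(P^Tx)$, and so $f''=Pg''P^T$.
\end{proof}

The block algorithm~\cite[Algorithm~3]{GM} is this sum in nested form: it starts from $W=0$ and sets $W\leftarrow(\Phi_i')^TW\Phi_i'+(\bar{\mathrm v}^i)^T\Phi_i''$ for $i=\ell,\ldots,1$. We shall not need it.

\section{The algorithm \ep}\label{sec:ep}

\subsection{Development}

We want to express $\ddot v_\ell$ through the independent nodes alone, and~\eqref{eq:node} lets us remove the other nodes one at a time, starting with the last. Every expression that arises is a linear combination of terms $\ddot v_j$ and $\dot v_j\dot v_k$. To record it we need a number $\bar v_j$ for each node and a number $w_{\{jk\}}$ for each unordered pair of nodes, with $j=k$ allowed. These are the variables of \ep, which we restate from~\cite[Algorithm~4]{GM} with its assignments labelled.

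\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm} \ep.

\smallskip
Set $\bar v_\ell=1$. Set all other $\bar v_j$, and all $w_{\{jk\}}$, to zero. For $i=\ell,\ldots,1$, \emph{sweep} node $i$ as follows.
\begin{itemize}
\item[(a)] \emph{Pushing an arc.} For each $p<i$ with $w_{\{pi\}}\ne0$ and each $j\prec i$:
\[
w_{\{jp\}}\pluseq c^i_j\,w_{\{pi\}}\ \mbox{ if }j\ne p,\qquad
w_{\{pp\}}\pluseq 2c^i_p\,w_{\{pi\}}\ \mbox{ if }j=p .
\]
\item[(b)] \emph{Pushing a loop.} If $w_{\{ii\}}\ne0$, for all $j,k\prec i$ with $j\le k$: \ $w_{\{jk\}}\pluseq c^i_jc^i_k\,w_{\{ii\}}$.
\item[(c)] \emph{Creating.} For all $j,k\prec i$ with $j\le k$: \ $w_{\{jk\}}\pluseq \bar v_i\,h^i_{jk}$.
\item[(d)] \emph{Adjoint.} For each $j\prec i$: \ $\bar v_j\pluseq\bar v_i\,c^i_j$.
\end{itemize}
Return the symmetric matrix $H=(w_{\{jk\}})_{j,k\le0}$.
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:ep}
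The algorithm \ep\ returns $H=f''(x)$.
\end{proposition}

\begin{proof}
For $0\le i\le\ell$, use the values stored once all nodes above $i$ have been swept to form
\[
S_i=\sum_{j\le i}\bar v_j\,\ddot v_j+\sum_{j,k\le i}w_{\{jk\}}\,\dot v_j\dot v_k .
\]
Sweeping node $i\ge1$ changes only entries whose indices are all below $i$. Thus $S_{i-1}$ is obtained from $S_i$ by adding the contributions of (a)--(d) and dropping the terms with an index $i$, which are
\[
\sum_{p<i}2w_{\{pi\}}\,\dot v_p\dot v_i+w_{\{ii\}}\,\dot v_i^2+\bar v_i\,\ddot v_i .
\]
Substituting~\eqref{eq:node} for $\dot v_i$ and $\ddot v_i$ turns the dropped terms into
\[
\underbrace{\sum_{p<i}\sum_{j\prec i}2c^i_jw_{\{pi\}}\,\dot v_j\dot v_p}_{\rm(a)}
+\underbrace{\sum_{j,k\prec i}c^i_jc^i_kw_{\{ii\}}\,\dot v_j\dot v_k}_{\rm(b)}
+\underbrace{\sum_{j,k\prec i}\bar v_ih^i_{jk}\,\dot v_j\dot v_k}_{\rm(c)}
+\underbrace{\sum_{j\prec i}\bar v_ic^i_j\,\ddot v_j}_{\rm(d)} .
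\]
These are exactly the added contributions, because $S_{i-1}$ counts an off-diagonal entry twice and a diagonal entry once. In particular, the factor 2 in (a) comes from this double counting when $j\ne p$, and from the assignment itself when $j=p$. Hence $S_{i-1}=S_i$, and~\eqref{eq:ends} gives
\[
u^Tf''u=\ddot v_\ell=S_\ell=S_0=u^THu
\]
for every $u$. Both matrices are symmetric, so $H=f''$.
\end{proof}

The gradient comes from the same identity. On the curve $x+\frac12t^2u$, equation~\eqref{eq:node} still holds and every $\dot v_j$ vanishes, so $S_\ell=S_0$ becomes $f'(x)u=\sum_{j\le0}\bar v_ju_j$.

\subsection{Example}

A program with two intermediate nodes is enough to exercise every assignment. Write $a=v_{-1}$ and $b=v_0$, and let $v_1=ab$ and $v_2=be^{v_1}$. Thus $f=bE$, where $E=e^{ab}$. Sweeping node~2 rewrites $S_2=\ddot v_2$ as
\[
S_1=E\,\ddot b+2E\,\dot b\,\dot v_1+bE\,\dot v_1^2+bE\,\ddot v_1 .
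\]
So it creates the nonlinear arc $\{0,1\}$ with weight $E$ and the loop $\{1,1\}$ with weight $bE$. Sweeping node~1 gives
\[
S_0=E\,\ddot b+\underbrace{2E\,\dot b\,(b\dot a+a\dot b)}_{\rm(a)}
+\underbrace{bE\,(b\dot a+a\dot b)^2}_{\rm(b)}
+\underbrace{2bE\,\dot a\dot b}_{\rm(c)}
+\underbrace{bE\,(b\ddot a+a\ddot b)}_{\rm(d)} .
\]
The term $2aE\,\dot b^2$ in (a) is the doubled diagonal update. The coefficients of $\dot a^2$, $2\dot a\dot b$ and $\dot b^2$ are the entries of
\[
f''=E\begin{pmatrix}b^3&2b+ab^2\\ 2b+ab^2&2a+a^2b\end{pmatrix}.
\]

\subsection{Complexity bounds}

In this subsection only, assume as in~\cite{GM} that each $\phi_i$ is unary or binary, with derivatives available in constant time. Discard unused inputs, so that $n\le2\ell$. Let $d_i^*$ be the number of pairs containing $i$ whose weight is nonzero at some point of the run, and let $d^*$ be the largest of these numbers over all nodes.

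Sweeping node $i$ makes at most $2d_i^*$ increments in (a), three each in (b) and (c), and two in (d). If every increment searches an adjacency list, at cost $O(d^*+1)$, we recover the estimate $O\bigl(\sum_{i=1}^\ell(d_i^*d^*+d^*+1)\bigr)$ derived in~\cite{GM}. The final bound stated there, $O\bigl(d^*\sum_{i=1}^\ell d_i^*+\ell\bigr)$, omits the term $\ell d^*$. That bound is met, even without the factor $d^*$, if we postpone the additions instead of searching. The device is the standard work array of sparse matrix arithmetic~\cite{Gustavson}; see~\cite{WGP,Petra} for earlier studies of data structures and complexity for \ep.

\begin{proposition}
The algorithm \ep\ can be implemented so as to return $f''$, in sparse form, in time $O\bigl(\sum_{i=1}^\ell d_i^*+\ell\bigr)$.
\end{proposition}

\begin{proof}
Keep one list per node, and execute $w_{\{jk\}}\pluseq\alpha$, where $j\le k$, by appending $(j,\alpha)$ to the list of $k$. The entries $w_{\{pi\}}$ with $p\le i$ are first read when node $i$ is swept, and receive no further increments. At that moment, add up the list of $i$ in a work array indexed by the nodes. A second pass through the list collects the nonzero totals and resets the array to zero. Treat the lists of the independent nodes in the same way at the end. Initialization costs $O(n+\ell)$, and each of the at most $\sum_{i=1}^\ell(2d_i^*+8)$ increments costs $O(1)$.
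\end{proof}

Repeated entries are now held until their list is read, so this implementation may use more memory than that of~\cite{GM}. Its memory obeys the same bound as its time.

\section{Conclusions and future research}\label{sec:conclusions}

The graph model, the closed formula and \ep\ each follow directly from the rule~\eqref{eq:curve} for differentiating twice along a curve, under the hypotheses of~\cite{GM}. In the algorithm, pushing is the substitution for $\dot v_i$, while the creating and adjoint steps are the two halves of the substitution for $\ddot v_i$.

Each substitution is an identity by itself, so it may be applied to any term at any time. Every order of substitutions that ends with only independent nodes therefore yields the Hessian. It would be interesting to know for which classes of programs another order is substantially cheaper than the backward sweep.

\end{document}
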